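\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage{enumitem}
\setlist{leftmargin=2.6em,itemsep=0.2em,topsep=0.3em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Ahat}{\widehat A}
\newcommand{\Fhat}{\widehat F}
\newcommand{\dmin}{\delta_{\min}}
\newcommand{\cost}{\operatorname{cost}}

\title{Worst-Case Error Amplification in Multiblock Deflation:\\
A Doubling Bound, Its Sharpness, and Failure in Every Block}
\author{Claude}
\date{Autonomous unpublished manuscript}

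\begin{document}
\maketitle

\begin{abstract}
Multiblock canonical correlation methods extract components one at a time, so each component inherits the errors of its predecessors. We show that these errors can grow exponentially in the ordered factor model of Miao, Qu, and Zhang, even when every stage is solved to global optimality. For every $\beta\in(1,2)$ and all large $k$, we construct a model with $O(k)$ blocks, exponentially varying pair weights, and relative factor gaps bounded below independently of $k$. One entry of one pair matrix is perturbed, by a weighted amount at most $\beta^{-k}$ times the product of the total degree and the smallest gap. The $k$th fitted direction is then orthogonal to the true direction in every block. For errors confined to the strength of the leading factor, we prove a bound of order $2^k$ on every connected graph, so the base two is sharp in that class. For arbitrary errors and relative gaps bounded below, we prove a single-exponential bound. A single suboptimal stage, or Gaussian sampling in a specially chosen design, can cause the same kind of failure. Simultaneous extraction recovers the leading subspaces of the example in weighted loss.
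\end{abstract}

\section{Introduction}
Methods that relate several data blocks usually report more than one component. The standard procedure fits one direction per block, projects these directions out, and repeats \citep{tenBerge1988,HanafitenBerge2003,Mackey2008}. Each later fit therefore works on matrices that depend on all earlier fits. How many components can be trusted depends on how quickly errors grow along this sequence.

Several results suggest that the growth is mild. With two blocks, exact deflation computes a singular value decomposition, and the perturbation bound of \citet{Wedin1972} has no factor that grows with the number $k$ of components. For inexact projection deflation of a symmetric matrix, \citet{AllenZhuLi2016} bound the loss of accuracy by a polynomial in $k$, the condition number, and the accuracy parameters. \citet{Jambulapati2024} show that there is no loss when accuracy is measured by explained variance. Small errors also do not accumulate for nearly orthogonally decomposable tensors \citep{Mu2015}. Upper bounds exponential in $k$ have been proved for inexact Hotelling deflation and sequential rank-one regression \citep{Liao2024,Vandchali2025}, but we know of no matching lower bounds. For multiple co-inertia analysis, the simulations of \citet{Galharret2026} show sequential fitting deteriorating when singular values are nearly tied.

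\citet{Miao2026} study multiblock deflation as part of their theory of spatial kernel restricted canonical correlation analysis. In their ordered factor model, the weighted loss of an exactly fitted first component is at most $4\Delta/\delta_1$ on any connected block graph. Here $\Delta$ is the total weighted matrix error and $\delta_1$ is the first factor gap. Their recursion for later components takes a square root at each stage and gives a bound of order $\Delta^{2^{1-k}}$. It is informative only if the error is doubly exponentially small in $k$. The results above make it natural to expect that polynomially small error would suffice.

We prove that exponentially small error is necessary in the worst case. Theorem~\ref{thm:main} gives, for every $\beta\in(1,2)$, a model in which an error of relative size $\beta^{-k}$ leaves the first $k-1$ components accurate in weighted loss and makes the $k$th component wrong in every block. All stages are solved exactly, and the relative gaps are bounded below by a constant depending only on $\beta$. The example uses $O(k)$ blocks, unequal gaps, and pair weights that span an exponential range.

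Two upper bounds show that little room remains. When the relative gaps are bounded below, singly exponential accuracy suffices for arbitrary errors. When the error affects only the strength of the leading factor, the amplification under exact fitting is $O(2^k)$, and our example shows that the base cannot be lowered.

Section~\ref{sec:model} states the model and the bound for arbitrary errors. Section~\ref{sec:leading} reduces deflation under leading-strength errors to a recursion with one number per edge, and proves the doubling bound. Section~\ref{sec:example} constructs the example. Section~\ref{sec:consequences} treats optimization error, sampling error, and simultaneous extraction, and Section~\ref{sec:discussion} describes the limitations.

\section{Ordered factors and sequential fits}
\label{sec:model}
To measure amplification, we compare the loss of a fitted component with the error in the matrices from which it was computed. We use the population model and the loss of \citet{Miao2026}.

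\subsection{Model and loss}
There are $B$ blocks, with pair matrices $\Ahat_{bc}=A^0_{bc}+E_{bc}\in\R^{p_b\times p_c}$ and symmetric pair weights $w_{bc}\ge0$. Put
\[
\Fhat(u)=\sum_{b<c}w_{bc}u_b^\top\Ahat_{bc}u_c,\qquad
\Delta=\sum_{b<c}w_{bc}\|E_{bc}\|_\op ,
\]
and define $F^0$ in the same way from $A^0_{bc}$. On unit vectors, $|\Fhat-F^0|\le\Delta$.

\begin{assumption}[Ordered factors]
\label{ass:model}
The vectors $\lambda_{b,1},\ldots,\lambda_{b,r}$ are orthonormal in each block, and
\[
A^0_{bc}=\omega_{bc}\sum_{j=1}^r\theta_j\lambda_{b,j}\lambda_{c,j}^\top,
\qquad \theta_1>\cdots>\theta_r>\theta_{r+1}=0,\qquad \omega_{bc}\ge0.
\]
The edges $e=bc$ with $a_e=w_{bc}\omega_{bc}>0$ form a connected graph on the blocks.
\end{assumption}

This is Assumption~7.2 of \citet{Miao2026}. In a sum over edges, $b$ and $c$ denote the endpoints of $e$. The degrees, gaps, and relative gaps are
\[
d_b=\sum_{e\ni b}a_e,\quad D=\sum_bd_b,\quad
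\delta_j=\theta_j-\theta_{j+1},\quad \dmin=\min_{j\le r}\delta_j,\quad
\gamma_j=\delta_j/\theta_j,\quad \rho_j=1-\gamma_j .
\]

At stage $j$ of a \emph{sequential fit}, a tuple $u$ is feasible if each $u_b$ is a unit vector orthogonal to $u_b^{(1)},\ldots,u_b^{(j-1)}$. The fit has \emph{tolerance} $\eta$ if each $u^{(j)}$ is feasible and $\Fhat(u^{(j)})$ is within $\eta$ of the feasible maximum. It is \emph{exact} if $\eta=0$. The loss at stage $j$ is
\[
L_j=\sum_bd_b\sin^2\angle(u_b^{(j)},\lambda_{b,j})\in[0,D].
\]
Thus $L_j=D$ means that every fitted direction is orthogonal to its target.

\subsection{A single-exponential bound for arbitrary errors}
Corollary~7.5 of \citet{Miao2026} gives $L_1\le(4\Delta+2\eta)/\delta_1$. The square roots in their Remark~7.7 come from bounding the deflated matrices in operator norm. Comparing objective values at a feasible point avoids them.

\begin{proposition}[Arbitrary matrix and optimization error]
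\label{prop:general}
Under Assumption~\ref{ass:model}, every sequential fit with tolerance $\eta$ satisfies, for $k\le r$,
\[
L_k\le\frac{4\Delta+2\eta}{\delta_k}\prod_{j<k}\Bigl(1+\frac5{\gamma_j}\Bigr).
\]
\end{proposition}
\begin{proof}
Fix a stage $j$ and let $S_j=\sum_{i<j}\theta_iL_i$. For a feasible tuple $u$ write $t_{b,i}=\lambda_{b,i}^\top u_b$. For $i<j$, orthogonality to $u_b^{(i)}$ gives $t_{b,i}^2\le\sin^2\angle(u_b^{(i)},\lambda_{b,i})$. Hence $\sum_bd_b\sum_{i<j}\theta_it_{b,i}^2\le S_j$. Taking $u=u^{(j)}$,
\[
2F^0(u^{(j)})\le\sum_bd_b\sum_i\theta_it_{b,i}^2\le S_j+\theta_jD-\delta_jL_j .
\]
Next let $v_b$ be the normalized projection of $\lambda_{b,j}$ onto the feasible subspace, or any feasible unit vector if the projection vanishes. Its coordinates satisfy $t_{b,j}\ge0$ and
\[
h_b:=1-t_{b,j}^2=\sum_{i<j}(\lambda_{b,j}^\top u_b^{(i)})^2
\le\sum_{i<j}\sin^2\angle(u_b^{(i)},\lambda_{b,i}),
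\]
so $\theta_j\sum_bd_bh_b\le S_j$. Since $t_{b,j}t_{c,j}\ge1-h_b-h_c$ and $\sum_{i>j}t_{b,i}^2\le h_b$,
\[
2F^0(v)\ge\theta_jD-2\theta_j\sum_bd_bh_b-\sum_bd_b\sum_{i\ne j}\theta_it_{b,i}^2
\ge\theta_jD-4S_j .
\]
Now $F^0(u^{(j)})\ge F^0(v)-2\Delta-\eta$ gives $\delta_jL_j\le Z_j:=4\Delta+2\eta+5S_j$. Finally, $Z_{j+1}=Z_j+5\theta_jL_j\le(1+5/\gamma_j)Z_j$.
\end{proof}

\section{Errors in the leading strength}
\label{sec:leading}
The simplest error leaves all factor directions intact and changes only the strength of the first factor on each edge. In the rank-one model this is the aligned error of \citet[Remark~6.8]{Miao2026}, which is harmless while the strengths stay positive. We allow it to change a sign. The whole deflation sequence then has an exact low-dimensional description.

\begin{assumption}[Leading-strength error]
\label{ass:leading}
For every pair with $w_{bc}>0$ there is a real number $z^{(1)}_{bc}$ such that
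$E_{bc}=\omega_{bc}\theta_1(z_{bc}^{(1)}-1)\lambda_{b,1}\lambda_{c,1}^\top$.
\end{assumption}

\subsection{Reduction to one number per edge}
For angles $\phi\in[0,\pi]^B$, write $x_b=\cos\phi_b$ and $y_b=\sin\phi_b\ge0$. Given a \emph{state} $z=(z_e)$ and a ratio $\rho\in(0,1]$, define an objective and an updated state by
\begin{equation}
f(\phi)=\sum_ea_e(z_ex_bx_c+\rho y_by_c),\qquad
z_e^+=x_bx_c+\frac{z_e}{\rho}\,y_by_c .
\label{eq:dynamics}
\end{equation}
Both are unchanged by the reflection $\phi\mapsto\pi-\phi$ of all angles.

\begin{lemma}[One stage of deflation]
\label{lem:reduction}
Let Assumptions~\ref{ass:model} and~\ref{ass:leading} hold, and let $j<r$. Suppose that the first $j-1$ fitted directions of each block lie in $V_{b,j}=\operatorname{span}(\lambda_{b,1},\ldots,\lambda_{b,j})$. Let $\ell_b\in V_{b,j}$ be a unit vector orthogonal to them, and put
\[
z_e=\frac{\ell_b^\top\Ahat_{bc}\ell_c}{\omega_{bc}\theta_j},\qquad \rho=\rho_j .
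\]
The maximizers at stage $j$ are exactly the tuples
\begin{equation}
u_b=x_b\ell_b+\sigma y_b\lambda_{b,j+1},\qquad \sigma\in\{-1,1\},
\label{eq:form}
\end{equation}
for which $\phi$ maximizes $f$. After any choice of the form~\eqref{eq:form}, optimal or not, the hypothesis holds at stage $j+1$ with $\ell_b^+=-y_b\ell_b+\sigma x_b\lambda_{b,j+1}$ and state $z^+$.
\end{lemma}
\begin{proof}
A feasible vector is $u_b=x_b\ell_b+y_bv_b$ with $v_b$ a unit vector orthogonal to $V_{b,j}$. The cross terms vanish, so
\[
u_b^\top\Ahat_{bc}u_c=\omega_{bc}\theta_jz_ex_bx_c+y_by_c\,v_b^\top A^0_{bc}v_c .
\]
Here $v_b^\top A^0_{bc}v_c\le\omega_{bc}\theta_{j+1}$, with equality exactly when $(v_b,v_c)=\pm(\lambda_{b,j+1},\lambda_{c,j+1})$. Thus $\Fhat(u)\le\theta_jf(\phi)$, with equality for~\eqref{eq:form}, and the angles of any maximizer must maximize $f$.

Suppose $y_b=0$ while $y_c>0$ for a neighbor $c$. Moving $\phi_b$ into $(0,\pi)$ raises $y_b$ at first order and changes $x_b$ only at second order, so it increases $f$. By connectedness, the $y_b$ of a maximizer are all zero or all positive. In the first case~\eqref{eq:form} is immediate. In the second, equality is required on every edge, which gives~\eqref{eq:form} with a common sign. The last assertion follows by substituting $\ell_b^+$ into the definition of the state.
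\end{proof}

The lemma applies at $j=1$ with $\ell_b=\lambda_{b,1}$ and state $z^{(1)}$. Each fitted frame is therefore a product of successive plane rotations, as in the factorization of orthogonal Hessenberg matrices \citep{Gragg1986}. With superscripts for stages, $\lambda_{b,j}^\top u_b^{(j)}=\pm x_b^{(j)}x_b^{(j-1)}$, where $\phi^{(0)}=0$. Consequently
\begin{equation}
\sin^2\angle(u_b^{(j)},\lambda_{b,j})\le(y_b^{(j)})^2+(y_b^{(j-1)})^2 .
\label{eq:angles}
\end{equation}
We will also use the identity
\begin{equation}
z_e-(z_ex_bx_c+\rho y_by_c)=(z_e-\rho)(1-x_bx_c)+\rho\{1-\cos(\phi_b-\phi_c)\}.
\label{eq:deficit}
\end{equation}

\subsection{The doubling bound}
The state $z\equiv1$ corresponds to no error. Its weighted distance from the current state can at most double in one stage, whatever the gaps.

\begin{theorem}[Doubling bound]
\label{thm:doubling}
Under Assumptions~\ref{ass:model} and~\ref{ass:leading}, every exact sequential fit satisfies, for $k<r$ and with $1/\delta_0=0$,
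\[
L_k\le2^k\Delta\Bigl(\frac2{\delta_k}+\frac1{\delta_{k-1}}\Bigr)\le\frac{3\cdot2^k\Delta}{\dmin}.
\]
\end{theorem}
\begin{proof}
Let $Y_j=\theta_j\sum_ea_e|1-z_e^{(j)}|$, so that $Y_1=\Delta$. Fix a stage $j\le k$ and put
\[
q_e=1-x_bx_c-\rho_jy_by_c=\{1-\cos(\phi_b-\phi_c)\}+\gamma_jy_by_c .
\]
The inequality $f(\phi)\ge f(0)$ gives
\begin{equation}
\sum_ea_eq_e\le\sum_ea_e|1-z_e|(1-x_bx_c).
\label{eq:compare}
\end{equation}
By~\eqref{eq:dynamics},
\[
\rho_j(1-z_e^+)=\rho_j\{1-\cos(\phi_b-\phi_c)\}-\gamma_jy_by_c+(1-z_e)y_by_c,
\]
so $\rho_j|1-z_e^+|\le q_e+|1-z_e|y_by_c$. Sum over the edges and use~\eqref{eq:compare}. Since $1-x_bx_c+y_by_c=1-\cos(\phi_b+\phi_c)\le2$, we obtain $Y_{j+1}\le2Y_j$.

Identity~\eqref{eq:deficit} with $z_e=1$ gives $q_e\ge\gamma_j(1-x_bx_c)\ge\gamma_j(y_b^2+y_c^2)/2$. Hence~\eqref{eq:compare} also yields $\sum_bd_by_b^2\le4Y_j/\delta_j\le2^{j+1}\Delta/\delta_j$. Apply this at stages $k$ and $k-1$ and use~\eqref{eq:angles}.
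\end{proof}

\section{Exponential amplification and failure in every block}
\label{sec:example}
The doubling bound allows an error on a light edge to reach edges that are exponentially heavier. We now show that this happens, at any rate below two, and that the amplified error can remove a factor from all blocks at once.

\begin{theorem}[Failure from an exponentially small error]
\label{thm:main}
For every $\beta\in(1,2)$ there are constants $\gamma>0$ and $C$ with the following property. For every sufficiently large $k$, there is a model satisfying Assumption~\ref{ass:model} with
\[
r=p_b=k+1,\qquad B\le Ck,\qquad \min_j\gamma_j\ge\gamma,
\]
and an error that reverses the sign of one entry of one pair matrix, such that
\[
\Delta\le\beta^{-k}D\,\dmin
\]
and every exact sequential fit satisfies
\[
L_j\le D/100\quad\text{for all }j<k,\qquad
u_b^{(k)}=\pm\lambda_{b,k+1}\quad\text{for all }b.
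\]
In particular $L_k=D\ge\beta^k\Delta/\dmin$. For infinitely many $k$ the error satisfies Assumption~\ref{ass:leading}, so the base two in Theorem~\ref{thm:doubling} cannot be lowered.
\end{theorem}

The proof occupies the rest of this section. The graph is a chain of hubs, each joined to a root by a spoke. The initial error forces a change of sign, which we call a wall, somewhere along the chain. By~\eqref{eq:dynamics}, each spoke records the sign that its hub took at the previous stage, and moving the wall across the hub costs an amount proportional to the spoke weight. The gaps are chosen so that the wall must leave its position at every stage. It advances if the next spoke is cheaper than a retreat across many earlier ones, which allows the spoke weights to double. The dependence of a wall's cost on the gap is the classical one for domain walls in anisotropic magnets \citep{LandauLifshitz1935}. The geometric growth resembles the chain of increasing dominoes of \citet{Whitehead1983}.

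\subsection{The cost of a wall on a path}
Consider $f$ on a path of $n$ edges of unit weight, with state $z$ and ratio $\rho\in(0,1]$. Let $V(\psi,\psi')$ be its maximum when the end angles are fixed at $\psi$ and $\psi'$. Reflection gives $V(\pi,\pi)=V(0,0)$ and $V(0,\pi)=V(\pi,0)$. The \emph{wall cost} is
\[
\chi(z,\rho)=V(0,0)-V(\pi,0).
\]
Changing each $z_e$ by at most $\varepsilon$ changes $\chi$ by at most $2n\varepsilon$. Call the path \emph{rigid} if $\phi\equiv0$ is the only maximizer with end angles $(0,0)$.

\begin{lemma}[Wall costs and updated states]
\label{lem:path}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\min_ez_e>\rho$, the path is rigid and $\chi\ge\min_ez_e-\rho$.
\item If $n\ge2$, $z\equiv1$, and $\rho=1-n^{-2}$, then $\chi\le6/n$. Every maximizer with ends $(\pi,0)$ has $1-6/n\le z_e^+\le1/\rho$ on all edges.
\item If $n=3$ and $z\equiv1$, then $\chi\ge3/2$. If also $\rho=1/2$, then $\chi=11/6$, and the unique maximizer with ends $(\pi,0)$ has $z^+\equiv2/3$.
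\item If $n=3$ and $|z_e-2/3|\le1/100$ on all edges, the path is rigid and $\chi\ge2/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By~\eqref{eq:deficit}, edge $e$ contributes at most $z_e-(z_e-\rho)(1-x_bx_c)$. The total $\sum_ez_e$ is attained only if $x_bx_c=1$ on every edge. With ends $(\pi,0)$, some edge has $x_bx_c\le0$.

(ii) Here $V(0,0)=n$. Equally spaced angles lose at most $n\{1-\cos(\pi/n)\}+n(1-\rho)\le6/n$. Every edge contributes at most one, so at a maximizer every edge contributes at least $1-6/n$. Finally, $x_bx_c+\rho y_by_c\le z_e^+\le(|x_bx_c|+y_by_c)/\rho\le1/\rho$.

(iii) Here $V(0,0)=3$. With ends $(\pi,0)$, write the four cosines as $-1,-p,q,1$. The objective is
\[
p+q-pq+\rho\sqrt{(1-p^2)(1-q^2)} .
\]
The square root is at most $1-(p^2+q^2)/2$, so the objective is at most $1+(p+q)-(p+q)^2/2\le3/2$. Now let $\rho=1/2$. On the boundary of $[-1,1]^2$ the objective is at most one. An interior critical point satisfies
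\[
1-q=\frac p2\sqrt{\frac{1-q^2}{1-p^2}},\qquad
1-p=\frac q2\sqrt{\frac{1-p^2}{1-q^2}} .
\]
Thus $p,q>0$, and dividing the equations gives $p(1+q)=q(1+p)$. Hence $p=q=2/3$, where the value is $7/6$. The updated state is $2/3$ on the outer edges and $-4/9+2\cdot5/9=2/3$ on the middle edge.

(iv) Let $x_1,x_2$ be the interior cosines. With ends $(0,0)$, the loss relative to $\phi\equiv0$ is at least
\[
(\min_ez_e)\{(1-x_1)+(1-x_2)+(1-x_1x_2)\}-y_1y_2 .
\]
The expression in braces is at least $2y_1y_2$, and $\min_ez_e>1/2$. The loss is therefore positive unless $x_1=x_2=1$. For $z\equiv2/3$ and ends $(\pi,0)$, the bound on the square root in (iii) shows that the objective is at most
\[
1+\tfrac23(p+q)-\tfrac5{12}(p+q)^2-\tfrac1{12}(p-q)^2\le\tfrac{19}{15}.
\]
So $\chi\ge11/15$ at this state, and $\chi\ge11/15-6/100>2/3$ throughout the stated range.
\end{proof}

\subsection{The graph and the factor strengths}
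Fix an integer $m\ge7$ with $2^{1-6/m}>\beta$, and put $G=2^{m-4}$. Set $\gamma_m=1/2$, and for $i=m-1,\ldots,1$ define
\begin{equation}
\alpha_i=\frac{2^{m+1}}{\gamma_{i+1}},\qquad n_i=12\alpha_i,\qquad \gamma_i=n_i^{-2}.
\label{eq:constants}
\end{equation}
The $n_i$ are integers and $\gamma_i\le\gamma_{i+1}/2$. In particular $\prod_{i\le m}(1-\gamma_i)\ge1/4$.

In this section $C$ denotes constants that depend only on $m$. Two further parameters are chosen in order. First $\varepsilon\in(0,\gamma_1/2]$ is taken small in terms of $m$, and then $M$ is taken large in terms of $m$ and $\varepsilon$. Neither depends on $k$.

Suppose for now that $k=Tm+1$ with $T\ge1$. Let $\theta_1=1$, extend $\gamma_1,\ldots,\gamma_m$ with period $m$ to all stages $j<k$, and set $\gamma_k=M^{-2}$. This determines $\theta_1,\ldots,\theta_{k+1}$. In every block, let $\lambda_{b,j}$ be the $j$th coordinate vector of $\R^{k+1}$.

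An index $l\ge0$ has \emph{type} $\tau=l\bmod m$ and \emph{scale} $s_l=G^{\lfloor l/m\rfloor}$. Put
\[
H_l=2s_l\quad\text{if }\tau=0,\qquad H_l=2^{\tau-1}s_l\quad\text{if }\tau\ge1 .
\]
The graph has \emph{hubs} $0,\ldots,k$, and hub $k$ is the \emph{root}. Its edges and its remaining vertices are as follows.
\begin{itemize}
\item For $l<k$, \emph{spoke} $l$ joins hub $l$ to the root and has weight $H_l/2$.
\item For $l<k$, \emph{path} $l$ joins hub $l$ to hub $l+1$ through new vertices. If $l$ has type $0$, the path is \emph{short} and has three edges of weight $3s_l$. If $l$ has type $\tau\ge1$, it is \emph{long} and has $n_\tau$ edges of weight $\alpha_\tau s_l$.
\item For $l\le k$, hub $l$ is joined to a new vertex, its \emph{twin}, by an edge of weight $Ms_l$.
\end{itemize}
Take $\omega_{bc}=1$ and $w_{bc}=a_e$ on these edges, and zero elsewhere. There are at most $Ck$ blocks. Apart from the twin edge, the total weight at hub $l$ is at most $Cs_l$. This includes the root, because the scales grow geometrically.

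The error reverses the $(1,1)$ entry of the matrix on spoke $0$. Thus $z^{(1)}=-1$ on that spoke, $z^{(1)}=1$ elsewhere, and $\Delta=2$.

Call a state \emph{regular at stage $j$}, for $1\le j\le k$, if the following conditions hold.
\begin{enumerate}[label=(R\arabic*)]
\item On spokes $0,\ldots,j-1$, we have $|z_e+1|\le\varepsilon$.
\item If $j\ge2$, then on path $j-1$ we have $|z_e-2/3|\le1/100$ when it is short, and $1-\gamma_j/2\le z_e\le2$ when it is long.
\item On all other edges, $|z_e-1|\le\varepsilon$.
\end{enumerate}
The initial state is regular at stage $1$. A regular state has $|z_e|\le2$, so each edge term of $f$ is $3a_e$-Lipschitz in each angle.

\subsection{Propagation through one stage}
The twin edges reduce the choice at each hub to a sign, up to a small error.

\begin{lemma}[Hubs are nearly binary]
\label{lem:hub}
Let the state be regular at stage $j<k$. At any maximizer of $f$, each hub and its twin have angles within $C/M$ of the same point of $\{0,\pi\}$.
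\end{lemma}
\begin{proof}
Let hub $l$ and its twin have angles $\psi,\psi'$ and cosines $x,x'$. After reflecting all angles, assume $x\ge0$, and put $h=\max(\psi,\psi')$. Then
\[
1-xx'\ge\tfrac12\max(1-x,1-x')\ge h^2/\pi^2 .
\]
On the twin edge $z_e-\rho_j\ge\gamma_1/2$. By~\eqref{eq:deficit}, setting both angles to zero gains at least $Ms_l\gamma_1h^2/(2\pi^2)$ on that edge. It loses at most $Cs_lh$ on the others. Optimality gives $h\le C/M$.
\end{proof}

We next solve the problem for the signs. Fix the root at angle $0$. At stage $j$ the spokes favor angle $\pi$ for hubs $l<j$ and angle $0$ for hubs $l\ge j$. Encode a sign assignment by the set $X\subseteq\{0,\ldots,k-1\}$ of hubs that depart from this pattern. Let $W_l$ be the wall cost of path $l$ at the current state and ratio, multiplied by its edge weight. Define
\[
\cost(X)=\sum_{l\in X}H_l+\sum_{l:\ \text{hubs $l$ and $l+1$ have different signs}}W_l .
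\]
The set $X=\{j\}$ has a single wall, on path $j$.

\begin{lemma}[The wall advances]
\label{lem:signs}
If $\varepsilon$ is small enough and the state is regular at stage $j<k$, then for every $X$,
\[
\cost(X)-\cost(\{j\})\ge2^{-m-4}\sum_{l\in X\triangle\{j\}}H_l .
\]
\end{lemma}
\begin{proof}
Write $j=tm+i$ with $1\le i\le m$, so that $\gamma_j=\gamma_i$. Every long path has $z_e\ge1-\gamma_i/2$, so Lemma~\ref{lem:path}(i) gives $\chi\ge\gamma_i/2$. Every short path has $\chi\ge2/3$, by parts (iii) and (iv). Hence all $W_l$ are nonnegative, and by~\eqref{eq:constants},
\begin{equation}
W_l\ge H_l\ \text{ for short paths},\qquad
W_l\ge2^ms_l\ \text{ for long paths of type less than }i .
\label{eq:walls}
\end{equation}
Path $j$ satisfies (R3). If $i<m$, then $H_j=2^{i-1}G^t$, and part (ii) gives $W_j\le(1/2+C\varepsilon)G^t$. If $i=m$, then part (iii) gives $H_j+W_j\le(2+11/2+C\varepsilon)G^{t+1}\le2^{m-1}G^t$. In both cases, for small $\varepsilon$,
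\begin{equation}
\cost(\{j\})=H_j+W_j\le(2^{i-1}+\tfrac34)G^t .
\label{eq:advance}
\end{equation}

If $j\in X$ and $j+1\notin X$, then path $j$ carries a wall. Thus $\cost(X)\ge\cost(\{j\})+\sum_{l\in X\setminus\{j\}}H_l$, as required. In the two remaining cases we show that
\begin{equation}
\cost(X)\ge(2^{i-1}+1)G^t .
\label{eq:others}
\end{equation}

Suppose $j\notin X$. Let $p<j$ be the largest index not in $X$, with $p=-1$ if there is none. Then $p+1,\ldots,j-1\in X$, and path $p$ carries a wall if $p\ge0$. If $p>tm$, this path is long of type less than $i$, and $W_p\ge2^mG^t$. If $p\le tm$, then either $tm\in X$ or the short path $tm$ carries a wall. By~\eqref{eq:walls},
\[
\cost(X)\ge H_{tm}+\cdots+H_{j-1}=(2^{i-1}+1)G^t .
\]

Suppose $j,j+1\in X$. If $i<m$, then $H_j+H_{j+1}\ge(2^{i-1}+1)G^t$. If $i=m$, let $p>j$ be the last index of the run of consecutive elements of $X$ that contains $j$. The root is not in $X$, so path $p$ carries a wall. If it is long, then $W_p\ge2^mG^t$. If it is short, then $W_p\ge2G^{t+2}\ge2^mG^t$, because $m\ge7$. This proves~\eqref{eq:others}.

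In these two cases, $g=\cost(X)-\cost(\{j\})\ge G^t/4$. Using~\eqref{eq:advance} again,
\[
\sum_{l\in X\triangle\{j\}}H_l\le\cost(X)+H_j\le g+2^{m+1}G^t\le2^{m+4}g .\qedhere
\]
\end{proof}

The margin in Lemma~\ref{lem:signs} is proportional to the weight of the hubs that differ from the optimum. This allows one choice of $\varepsilon$ and $M$ to serve at all scales.

\begin{proposition}[Regularity is preserved]
\label{prop:step}
For $\varepsilon$ small enough and then $M$ large enough, the following holds. If the state is regular at stage $j<k$, then every maximizer of $f$ produces a state that is regular at stage $j+1$ and has $|z_e^+-1|\le C/M^2$ on all twin edges.
\end{proposition}
\begin{proof}
Take a maximizer, reflected so that the root is near $0$. Lemma~\ref{lem:hub} assigns a sign to each hub and so defines a set $X$. The interior angles of every path are optimal for its end angles.

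Suppose that $Z=X\triangle\{j\}$ is nonempty. Reflect the angles of the hubs in $Z$ and of their twins, and reoptimize the interiors of the adjacent paths. All twin terms are unchanged, as are the spokes and paths that do not meet $Z$. The other spokes and paths have total weight at most $C\sum_{l\in Z}H_l$. In their contributions, before and after the change, round the hub angles to $\{0,\pi\}$ and the spoke states to $\pm1$. The total rounding error is at most $C(\varepsilon+1/M)\sum_{l\in Z}H_l$. After rounding, spoke $l$ contributes $H_l/2$ if hub $l$ has its favored sign and $-H_l/2$ otherwise, and a wall on path $l$ costs $W_l$. The change therefore increases $f$ by at least
\[
\cost(X)-\cost(\{j\})-C(\varepsilon+1/M)\sum_{l\in Z}H_l .
\]
By Lemma~\ref{lem:signs} this is positive for small $\varepsilon$ and large $M$, a contradiction.

Thus hubs $0,\ldots,j$ are within $C/M$ of $\pi$, and the others are within $C/M$ of $0$. By~\eqref{eq:dynamics}, $z_e^+$ is within $C/M^2$ of $-1$ on spokes $0,\ldots,j$. It is within $C/M^2$ of $1$ on the other spokes and on the twin edges.

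For the paths we use compactness: when the state and the end angles converge, every limit point of maximizers is a maximizer of the limiting problem. After division by the edge weight, only finitely many path lengths and ratios $\rho_j$ occur. The limits below are therefore uniform in $j$ and $k$.

Path $j$ has state within $\varepsilon$ of $1$ and ends within $C/M$ of $(\pi,0)$. If it is long of type $i$, Lemma~\ref{lem:path}(ii) shows that its updated entries approach the interval $[1-6/n_i,1/\rho_j]$ as $\varepsilon$ and $1/M$ tend to zero. This interval lies in the interior of $[1-\gamma_{i+1}/2,2]$, because $6/n_i=2^{-m-2}\gamma_{i+1}$. If the path is short, then $\rho_j=1/2$, and its updated entries approach $2/3$ by part (iii). So (R2) holds at stage $j+1$ for all small $\varepsilon$ and large $M$. Fix such an $\varepsilon$.

Every other path has both ends near the same point of $\{0,\pi\}$. Its state lies in one of the compact sets $[1-\gamma_j/2,2]^n$ or $[2/3-1/100,2/3+1/100]^3$, on which the path is rigid by parts (i) and (iv). As $M\to\infty$, all its angles tend uniformly to that point, and $z_e^+\to1$. Increasing $M$ gives (R3).
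\end{proof}

\subsection{The final stage}
At stage $k$ the wall has reached the heaviest part of the graph. The gap is now small enough that all blocks together gain by skipping the $k$th factor.

\begin{proposition}[Every block skips the factor]
\label{prop:final}
Let the state be regular at stage $k$, with $|z_e-1|\le C/M^2$ on the twin edges. For $\varepsilon$ small enough and $M$ large enough, the only maximizer of $f$ is $\phi\equiv\pi/2$.
\end{proposition}
\begin{proof}
Since $y_by_c\le1-(x_b^2+x_c^2)/2$, we have $f(\phi)\le\rho_k\sum_ea_e-Q(x)$, where
\[
Q(x)=\sum_ea_e\bigl\{\tfrac12\rho_k(x_b^2+x_c^2)-z_ex_bx_c\bigr\}.
\]
Equality holds at $x=0$, so it suffices to show that $Q$ is positive definite.

Define $Q_0$ from $Q$ by replacing $\rho_k$ by $1$ and rounding $z_e$ to $\pm1$ on every edge outside path $k-1$. Each edge term of $Q_0$ is at least $a_e(|x_b|-|x_c|)^2/2$. Path $k-1$ is short, so by (R2) each of its terms is also at least $3G^T(x_b^2+x_c^2)/8$. Its last edge meets the root, and hence
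\begin{equation}
G^Tx_{\rm root}^2\le3Q_0(x).
\label{eq:root}
\end{equation}

Let group $l$ consist of hub $l$, its twin and twin edge, and, for $l<k$, spoke $l$ and the edges and interior vertices of path $l$. The groups partition the vertices and the edges. Put
\[
N(x)=\sum_ls_l\sum_{b\text{ in group }l}x_b^2 .
\]
Group $l$ has at most $C$ vertices. Each is joined to the root by at most $C$ edges of that group, all of weight at least $s_l/2$. By Cauchy--Schwarz, group $l$ contributes at most $C\{s_lx_{\rm root}^2+Q_{0,l}(x)\}$ to $N$, where $Q_{0,l}$ is the sum of its edge terms. Summing over $l$ and using $\sum_ls_l\le CG^T$ and~\eqref{eq:root} gives $N\le CQ_0$.

At a vertex of group $l$, the twin edge, if any, has weight $Ms_l$, and the other edges have total weight at most $Cs_l$. Since $1-\rho_k=M^{-2}$,
\[
|Q-Q_0|\le C(\varepsilon+1/M)N\le C(\varepsilon+1/M)Q_0 .
\]
So $Q\ge Q_0/2$ for small $\varepsilon$ and large $M$, and $Q_0$ is positive definite.
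\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=Tm+1$, so that Assumption~\ref{ass:leading} holds. By Lemma~\ref{lem:reduction} and Proposition~\ref{prop:step}, every exact fit has a regular state at each of the stages $1,\ldots,k$. Proposition~\ref{prop:final} and~\eqref{eq:form} give $u_b^{(k)}=\sigma\lambda_{b,k+1}$ for all $b$.

The interior vertices of the paths have total degree at most $CG^T$, whereas $D\ge MG^T$. Lemma~\ref{lem:hub} and~\eqref{eq:angles} therefore give $L_j\le CD/M\le D/100$ for $j<k$ and large $M$.

Let $\gamma=\min(\gamma_1,M^{-2})$. Since $\theta_k\ge4^{-T}$, we have $\dmin\ge\gamma4^{-T}$, and
\begin{equation}
\frac{\Delta}{D\,\dmin}\le\frac2\gamma\Bigl(\frac4G\Bigr)^T=\frac2\gamma\,2^{-(m-6)T}.
\label{eq:size}
\end{equation}

For general $k=Tm+1+h$ with $0\le h<m$, add $h$ unperturbed leading factors of strengths $2^h,\ldots,2$. At each of the first $h$ stages, all deflated pair matrices have the same simple leading singular pair. These factors are thus recovered exactly, and the remaining problem is the one just solved. The bound~\eqref{eq:size} is unchanged. Because $2^{1-6/m}>\beta$, its right side is at most $\beta^{-k}/2$ for large $k$.
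\end{proof}

\section{Other error sources and simultaneous extraction}
\label{sec:consequences}
The example does not depend on how the first error arises. This section first records which bounds it excludes, then derives the failure from optimization error and from sampling, and finally compares deflation with a joint fit.

\subsection{Polynomial bounds}
A bound might try to absorb the amplification by a fixed H\"older exponent or by powers of the condition number. Neither is enough.

\begin{corollary}[No polynomial bound]
There are no constants $K,p,\nu>0$ such that all exact sequential fits under Assumption~\ref{ass:model} satisfy
\[
\frac{L_k}{D}\le K\Bigl(\frac{kB\theta_1}{\dmin}\Bigr)^p\Bigl(\frac{\Delta}{D\theta_1}\Bigr)^{\nu}.
\]
\end{corollary}
\begin{proof}
Use the construction with $m$ so large that $G^\nu>4^p$. The left side equals one, and the right side is $O(T^{2p}4^{pT}G^{-\nu T})$ as $T\to\infty$.
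\end{proof}

\subsection{Optimization error and sampling error}
\begin{corollary}[One suboptimal stage]
In the models constructed for Theorem~\ref{thm:main}, let the matrices be observed without error. There is a sequential fit with tolerance $\eta\le\beta^{-k}D\,\dmin$ that is exact at all stages but one and has $L_k=D$.
\end{corollary}
\begin{proof}
It suffices to treat $k=Tm+1$, since the added leading factors are recovered exactly. At stage $1$, choose a maximizer of the perturbed objective. It is within $4$ of optimal for $F^0$, and~\eqref{eq:size} gives $4\le\beta^{-k}D\,\dmin$. The resulting state differs from that of the perturbed problem only on spoke $0$, where it is still within $C/M^2$ of $-1$ by~\eqref{eq:dynamics}. It is therefore regular at stage $2$, and Propositions~\ref{prop:step} and~\ref{prop:final} apply.
\end{proof}

In the statistical model of \citet{Miao2026}, $\Ahat_{bc}=X_b^\top K_{bc}X_c/\kappa_{bc}$, where $X_b$ is the data matrix of block $b$ and $K_{bc}$ is a nonnegative kernel of total mass $\kappa_{bc}$. Their probability bounds use the noise scale $S=\sum_{b<c}w_{bc}(\E\|E_{bc}\|_\F^2)^{1/2}$.

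\begin{corollary}[Gaussian sampling]
For every $\beta\in(1,2)$ there is $c>0$ such that the following holds for infinitely many $k$. There are kernels and jointly Gaussian mean-zero data whose expected pair matrices are the population matrices of Theorem~\ref{thm:main}, with $S\le\beta^{-k}D\,\dmin$. With probability at least $c$, every exact sequential fit has $\sin^2\angle(u_b^{(k)},\lambda_{b,k})>1/2$ in every block.
\end{corollary}
\begin{proof}
Fix $k=Tm+1$. Let $\mathcal O$ be the set of collections of pair matrices for which every exact fit has the stated property. When the matrices converge, every limit point of exact fits is an exact fit, because the feasible subspaces converge at each stage. Hence $\mathcal O$ is open. It contains the matrices whose initial state is within $\varepsilon$ of $-1$ on spoke $0$ and equal to $1$ elsewhere, since these states are regular.

Give each edge its own $n$ pairs of sites, and let its kernel be the indicator of these pairs. Let the observations at different pairs of sites be independent. Within a pair, take cross-covariance $\operatorname{diag}(\theta_1,\ldots,\theta_{k+1})$ and identity marginal covariances, which is possible since $\theta_1=1$. On spoke $0$, add independent noise of variance $\sqrt n$ to the first feature at both sites.

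The $(1,1)$ entry on spoke $0$ has mean one and variance $\{(1+\sqrt n)^2+1\}/n$. By Lyapunov's central limit theorem it converges in law to $N(1,1)$ as $n\to\infty$. The variances of all other entries tend to zero, so $S\to1$. By the portmanteau theorem, the limit inferior of the probability of $\mathcal O$ is at least $2c:=\Pr\{|N(1,1)+1|\le\varepsilon\}$, which does not depend on $k$. Take $n$ large and use~\eqref{eq:size}.
\end{proof}

\subsection{Simultaneous extraction}
The $k$ components can instead be fitted jointly \citep{tenBerge1988,Won2021}. The usual comparison of objective values then involves no recursion.

\begin{proposition}[Joint fit]
\label{prop:joint}
Under Assumption~\ref{ass:model}, let $k\le r$. Let the matrices $U_b=[u_b^{(1)},\ldots,u_b^{(k)}]$ maximize $\sum_{j\le k}\Fhat(u^{(j)})$ subject to $U_b^\top U_b=I_k$. Let $\xi_b=k-\sum_{i\le k}\|U_b^\top\lambda_{b,i}\|_2^2$ be the sum of the squared sines of the principal angles between the fitted and true leading subspaces. Then $\sum_bd_b\xi_b\le4k\Delta/\delta_k$.
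\end{proposition}
\begin{proof}
The numbers $\|U_b^\top\lambda_{b,i}\|_2^2$ lie in $[0,1]$ and sum to at most $k$. Hence
\[
2\sum_{j\le k}F^0(u^{(j)})\le\sum_bd_b\sum_i\theta_i\|U_b^\top\lambda_{b,i}\|_2^2
\le D\sum_{i\le k}\theta_i-\delta_k\sum_bd_b\xi_b .
\]
Comparison with the true factors shows that the left side is at least $D\sum_{i\le k}\theta_i-4k\Delta$.
\end{proof}

On the matrices of Theorem~\ref{thm:main}, the joint fit has $\sum_bd_b\xi_b\le4k\beta^{-k}D$. Every exact sequential fit has $\sum_bd_b\xi_b\ge D$. The data therefore determine the leading subspaces accurately in weighted loss, and the failure is caused by the order of extraction.

\section{Discussion}
\label{sec:discussion}
Consider ordered factor models on arbitrary connected graphs, with relative gaps above a fixed small constant. The relative error $\Delta/(D\,\dmin)$ that exact deflation can tolerate for $k$ components is $\exp\{-\Theta(k)\}$ in the worst case. Proposition~\ref{prop:general} shows that the doubly exponential requirement of \citet{Miao2026} can be relaxed to this order, and Theorem~\ref{thm:main} shows that it can be relaxed no further. For leading-strength errors, the supremum of the possible growth rates is exactly two.

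The example also limits what diagnostics can establish. Its optimization gaps are zero, its matrix error is small relative to the total degree and the gaps, and its first $k-1$ components have small weighted loss. These facts together do not certify the $k$th component. Comparing the sequential subspaces with a joint fit would reveal the failure.

The construction is a worst case and has very large constants. Its number of blocks grows with $k$, and its error is not small relative to the lightest edges. It therefore gives no lower bound for a fixed small number of blocks, or for errors that are small relative to every pair. It also relies on unequal relative gaps. We do not know whether exponential amplification occurs when the relative gaps are equal, or what the sharp base is for arbitrary errors.

\end{document}
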